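\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Weighted Average-convexity and Monotonic Core Selections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Skoda and Venel proved that the weighted Shapley value of a weighted average-convex game lies in the core. We establish a converse for games with finite carrier in a rich population, that is, when every priority class has infinitely many players whose weights are bounded away from zero and infinity. First, the weighted Shapley value is the only core selection on these games that is strongly monotonic, and the only one that is additive. With equal weights and one priority, this characterizes the Shapley value without a symmetry axiom. Second, among the classes that contain these games and are closed under adding games with nonnegative dividends, we determine the largest one that admits such a selection. Finally, we show that uniqueness can fail in a finite population, but that such selections converge to the weighted Shapley value along finite populations increasing to a rich one.
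\end{abstract}

\section{Introduction}

A rule for sharing the worth of a cooperative game is usually asked to be stable and to reward contributions. Stability means that the rule selects an allocation in the core. The second requirement is expressed by the strong monotonicity of \citet{Young}: a player whose marginal contributions do not decrease should not receive less. Young proved that the Shapley value \citep{Shapley53} is the only efficient, symmetric and strongly monotonic rule. He also proved that on the class of all games with a non-empty core, even a weaker form of monotonicity is incompatible with stability when there are at least five players. \citet{HC} lowered this number to four.

On convex games the situation is reversed. Every marginal vector is in the core \citep{Shapley71}. Hence all the random order values of \citet{Weber} are stable, strongly monotonic and additive. They include all the weighted Shapley values of \citet{KS}. On this class, these three requirements give no reason to treat the players equally.

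There are classes between these two extremes. \citet{Sprumont} and \citet{IU} showed that the Shapley value of an average convex game is in the core. \citet{SV} associated with every weight system a class of weighted average-convex games, and proved the corresponding result for the weighted Shapley value. \citet{AN} described the cone of all games whose Shapley value is in the core. These results tell us where one given rule is stable. They leave open whether another monotonic rule would do as well, or better.

The first aim of this article is to answer this question. We work in Shapley's original framework, where each game involves finitely many members of a population of potential players. We assume that the population is rich: every priority class has infinitely many players whose weights are bounded away from zero and infinity. We prove that exactly one core selection on weighted average-convex games is strongly monotonic, and exactly one is additive. In both cases it is the weighted Shapley value. With equal weights and one priority, symmetry can therefore be replaced by stability on average convex games, both in Young's axiomatization and in Shapley's.

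The classical axiomatizations of weighted Shapley values contain an axiom on the relative treatment of players, such as partnership consistency \citep{KS} or weighted mutual dependence \citep{NR}. We use no such axiom. The weights enter only through the class of games on which stability is required. As far as we know, the result is new already for equal weights.

Our second aim is to locate the frontier of the conflict found by Young. Still in a rich population, consider a class of games that contains the weighted average-convex games and is closed under adding games with nonnegative dividends. We show that it admits a strongly monotonic core selection if and only if the weighted Shapley value is in the core of each of its games. Thus, on such a class, when this value is unstable, so is every other strongly monotonic rule.

Exact uniqueness can fail in a finite population. We prove that it is recovered in the limit along finite populations increasing to a rich one, with no consistency assumed between the rules used for different populations.

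The proof uses null players as clocks. When players arrive in random order, the fraction of a large group that is already present reveals the time. Given a game and a player, we use two such groups to build a new weighted average-convex game. When the two clocks agree, the marginal contributions of this player are nearly the original ones, up to a term that depends only on the clocks. When they disagree, we are free to choose the worths so that a core constraint is almost tight at the weighted Shapley value. This constraint bounds the payoff in the original game. Two classical ideas are used along the way: the diagonal formula of \citet{Owen} and Young's induction on unanimity games. The use of symmetry in an infinite population is in the spirit of \citet{DNW}.

Section~\ref{sec:def} contains the definitions. Section~\ref{sec:results} states the results (Theorems~\ref{th:main} and~\ref{th:finite}) and constructs a family of weighted average-convex games. Section~\ref{sec:sym} treats rules that are symmetric on an infinite set of players (Proposition~\ref{prop:sym}). Section~\ref{sec:general} removes this assumption and gives two counter-examples. Two estimates for additive rules are proved in the Appendix.

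\section{TU-games and Weighted Shapley Value}
\label{sec:def}

\subsection{TU-games and allocation rules}

The \emph{population} $U$ is a finite or countable set, and a \emph{coalition} is a finite subset of $U$. A coalition $N$ is a \emph{carrier} of $f:2^U\to\RR$ if $f(X)=f(X\cap N)$ for all $X$. All set functions in this article have a carrier. A \emph{game} is a set function $v$ with $v(\emptyset)=0$. We omit braces around singletons, and we write $x_S=\sum_{i\in S}x_i$ for any vector $x$. The marginal contributions of $i$ are
\[
\partial_i f(X)=f(X\cup i)-f(X\setminus i).
\]
Player $i$ is \emph{null} in $v$ if $\partial_i v=0$. The game is \emph{convex} if every $\partial_i v$ is nondecreasing.

Let $u_T(X)=1$ if $T\subseteq X$ and $u_T(X)=0$ otherwise. Every game has a unique finite expansion $v=\sum_{T\neq\emptyset}\lambda_T(v)u_T$. We call $v$ \emph{positive} if all its dividends $\lambda_T(v)$ are nonnegative. Separating the dividends by sign gives $v=v^+-v^-$ with $v^+$ and $v^-$ positive. For a coalition $A$ and an integer $l\geq1$, we define the games
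\[
q_A(X)=\binom{|X\cap A|}{2},
\qquad
\theta^A_l(X)=\begin{cases}1&\text{if }|X\cap A|\geq l,\\0&\text{otherwise.}\end{cases}
\]

A vector $x\in\RR^U$ is \emph{efficient} for $v$ if $x_N=v(N)$ for every carrier $N$. This is Shapley's carrier axiom, and it gives zero to null players. The \emph{core} $\mathcal C(v)$ consists of the efficient vectors with $x_S\geq v(S)$ for every coalition $S$. On any carrier, it is the usual core.

\begin{definition}
A \emph{rule} on a class $\D$ of games is a map $\psi:\D\to\RR^U$. It is
\begin{itemize}
\item \emph{efficient} if $\psi(v)$ is efficient for all $v\in\D$,
\item a \emph{core selection} if $\psi(v)\in\mathcal C(v)$ for all $v\in\D$,
\item \emph{strongly monotonic} if $\partial_i v\leq\partial_i w$ implies $\psi_i(v)\leq\psi_i(w)$,
\item \emph{additive} if $\psi(v+w)=\psi(v)+\psi(w)$ whenever $v,w,v+w\in\D$.
\end{itemize}
\end{definition}

A strongly monotonic rule is \emph{marginalist}: $\psi_i(v)$ depends only on $\partial_i v$.

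\subsection{Weighted Shapley value}

A \emph{weight system} $(\omega,\Sigma)$ consists of weights $\omega_i>0$ and an ordered partition $\Sigma=(U_1,\dots,U_r)$ of $U$. The \emph{priority} of $i\in U_k$ is $p(i)=k$. For a non-empty coalition $S$, let $p(S)$ be the largest priority in $S$, and let $\overline S$ be the set of its members with this priority. We denote by $H=U_r$ the highest class and by $Z_i$ the set of players with priority greater than $p(i)$. The \emph{classical case} is the one with a single priority and all weights equal to $1$.

The \emph{weighted Shapley value} $\Phi$ is the linear rule with $\Phi_i(u_T)=\omega_i/\omega_{\overline T}$ for $i\in\overline T$ and $\Phi_i(u_T)=0$ otherwise. It is an average of marginal vectors \citep{KS}, so it is efficient and strongly monotonic. Notice that $\Phi_i(v)$ does not change if $v$ is replaced by $X\mapsto v(X\setminus Z_i)$.

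For $t\in[0,1]$, let $X_t$ be the random set that contains $U\setminus H$ and contains each $j\in H$ independently with probability $t^{\omega_j}$. We set $\widehat f(t)=\E f(X_t)$. For $i\in H$, we have
\begin{equation}\label{eq:owen}
\Phi_i(v)=\int_0^1\omega_i t^{\omega_i-1}\,\widehat{\partial_i v}(t)\,dt,
\qquad\text{and}\qquad
\widehat f\,'(t)=\sum_{j\in H}\omega_j t^{\omega_j-1}\,\widehat{\partial_j f}(t).
\end{equation}
These formulas go back to \citet{Owen}. They are linear, and they are immediate for the functions $u_T$. For a player $i\notin H$, the first one can be applied in the population $U\setminus Z_i$.

\subsection{Weighted average-convexity}

For non-empty coalitions $S\subseteq T$, we set
\[
I_v(S,T)=\sum_{j\in\overline S}\omega_j\big(\partial_jv(T)-\partial_jv(S)\big).
\]

\begin{definition}[\citealp{SV}]
A game $v$ is \emph{$(\omega,\Sigma)$-convex} if $I_v(S,T)\geq0$ whenever $\emptyset\neq S\subsetneq T$ and $p(S)=p(T)$. We denote by $\V$ the class of these games, and by $\V(N)$ the subclass of those with carrier $N$.
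\end{definition}

In the classical case, these are the average convex games. It is enough to check the definition inside a carrier $N$. Indeed, $I_v(S,T)$ is zero if $\overline S\cap N=\emptyset$ and equals $I_v(S\cap N,T\cap N)$ otherwise. The class $\V$ is a convex cone containing the convex games. If $v\in\V$, then $X\mapsto v(X\setminus Z)$ is in $\V$ for any set $Z$.

\begin{proposition}[\citealp{SV}, Theorem 1]\label{prop:SV}
If $v\in\V$, then $\Phi(v)\in\mathcal C(v)$.
\end{proposition}

\section{Core selections and weighted convexity}
\label{sec:results}

\subsection{Results}

\begin{definition}
The population is \emph{rich} if every priority class contains infinitely many players whose weights lie in a common compact subinterval of $(0,\infty)$. A \emph{domain} is a class $\D\supseteq\V$ such that $v+w\in\D$ for every $v\in\D$ and every positive game $w$.
\end{definition}

In the classical case, rich simply means infinite. Examples of domains are $\V$ itself, the games with a non-empty core, and all games.

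\begin{theorem}\label{th:main}
Let the population be rich and let $\psi$ be an efficient rule on a domain $\D$. The following properties are equivalent.
\begin{enumerate}
\item $\psi$ is strongly monotonic and $\psi(v)\in\mathcal C(v)$ for every $(\omega,\Sigma)$-convex game $v$.
\item $\psi$ is additive and $\psi(v)\in\mathcal C(v)$ for every $(\omega,\Sigma)$-convex game $v$.
\item $\psi$ is the weighted Shapley value on $\D$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:SV} and linearity, the class $\{v:\Phi(v)\in\mathcal C(v)\}$ is a domain. We obtain the following consequence at once.

\begin{corollary}
Let the population be rich. A domain admits a core selection that is strongly monotonic or additive if and only if it is contained in the domain $\{v:\Phi(v)\in\mathcal C(v)\}$.
\end{corollary}

In the carrier framework, the payoffs cannot depend on how many null players are present. The next result does not rely on this convention.

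\begin{theorem}\label{th:finite}
Let the population be rich and let $N_1\subseteq N_2\subseteq\cdots$ be coalitions with union $U$. For each $n$, let $\psi^n$ be a core selection on $\V(N_n)$ that is strongly monotonic or additive. Then $\psi^n(v)\to\Phi(v)$ for every $v\in\V$.
\end{theorem}

For additive rules in the classical case, the convergence is uniform on positive games, including those without null players.

\begin{corollary}\label{cor:uniform}
In the classical case, there is a sequence $\varepsilon_n\to0$ with the following property. If $|N|=n$ and $\psi$ is an additive core selection on $\V(N)$, then
$\sum_{i\in N}|\psi_i(v)-\Phi_i(v)|\leq\varepsilon_n v(N)$
for every positive game $v$ with carrier $N$.
\end{corollary}

\subsection{A family of weighted average-convex games}

For a set function $f$ and a coalition $X$, let $Lf(X)=\sum_{j\in X\cap H}\omega_j\,\partial_jf(X)$.

\begin{definition}
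A game $f$ is \emph{average-increasing} if
\begin{itemize}
\item[(a)] $Lf(X)\geq0$ for every coalition $X$,
\item[(b)] $f(X)\leq f(Y)$ whenever $X\subseteq Y$ and $X\cap H=\emptyset$.
\end{itemize}
\end{definition}

Such a game is nonnegative, by (b) with $X=\emptyset$. Nondecreasing games are average-increasing. If $f$ is average-increasing and $g$ is a nonnegative nondecreasing set function, then $fg$ is average-increasing, because $\partial_j(fg)(X)\geq g(X)\partial_jf(X)$ for $j\in X$.

\begin{lemma}\label{lem:marginal}
If $v\in\V$ and $i\in H$, then $f=\partial_iv-v(i)$ is average-increasing.
\end{lemma}

\begin{proof}
As $i$ is null in $f$, we only consider coalitions without $i$. If $X$ meets $H$, then $Lf(X)=I_v(X,X\cup i)\geq0$. If it does not, then $Lf(X)=0$, and for $Y\supseteq X$ we have $\omega_i(f(Y)-f(X))=I_v(X\cup i,Y\cup i)\geq0$.
\end{proof}

The next lemma provides all the games on which we test stability.

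\begin{lemma}\label{lem:glue}
Let $A$ and $B$ be disjoint coalitions. Let $h=\sum_l\alpha_l\beta_l$ be a finite sum, where the $\alpha_l$ and the $\beta_l$ are average-increasing games with carriers $A$ and $B$ respectively. Then $w=h+M(q_A+q_B)$ is in $\V$ for $M$ large enough.
\end{lemma}

\begin{proof}
Let $\emptyset\neq S\subsetneq T\subseteq A\cup B$ with $p(S)=p(T)$. We have
\[
I_{q_A+q_B}(S,T)=\omega_{\overline S\cap A}\,|(T\setminus S)\cap A|+\omega_{\overline S\cap B}\,|(T\setminus S)\cap B|.
\]
There are finitely many pairs, so a large $M$ deals with all those for which this number is positive. If it is zero, then up to exchanging $A$ and $B$ we have $\overline S\subseteq A$ and $T\setminus S\subseteq B$. In this case
\[
I_w(S,T)=\sum_l\Big(\sum_{j\in\overline S}\omega_j\,\partial_j\alpha_l(S)\Big)\big(\beta_l(T)-\beta_l(S\cap B)\big).
\]
The first factor is nonnegative by (a) if $S$ meets $H$, and by (b) otherwise. Since $S\cap H\subseteq\overline S\subseteq A$, the set $S\cap B$ does not meet $H$. Hence the second factor is nonnegative by (b).
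\end{proof}

Given a rule $\psi$, we write $d=\psi-\Phi$. In Lemma~\ref{lem:glue} we have $h(A)=h(B)=0$, so that $\Phi_A(w)=w(A)+\Phi_A(h)$. Therefore, if $\psi(w)\in\mathcal C(w)$, then
\begin{equation}\label{eq:test}
d_A(w)\geq-\Phi_A(h),
\qquad\text{or equivalently}\qquad
d_B(w)\leq h(A\cup B)-\Phi_B(h).
\end{equation}

\begin{remark}\label{rem:linear}
Let $\psi$ be an additive core selection on $\V$ or on $\V(N)$. The map $c\mapsto\psi_i(cu_T)$ is additive and nonnegative on $[0,\infty)$, hence linear. From $v+v^-=v^+$ we get $\psi(v)=\sum_T\lambda_T(v)\psi(u_T)$. We use this formula to extend $\psi$ to a linear and efficient rule on all games, or on all games with carrier $N$. In Lemma~\ref{lem:glue} we then have $\psi_A(h)=\psi_A(w)-w(A)\geq0$, and similarly for $B$. Thus
\begin{equation}\label{eq:lineartest}
0\leq\psi_A(h)\leq h(A\cup B).
\end{equation}
\end{remark}

\section{Core selections: The case with symmetric players}
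\label{sec:sym}

Throughout this section, $U$ is the disjoint union of a finite set $R$ and an infinite set $P\subseteq H$ of players with weight $1$. We fix a core selection $\psi$ on $\V$ that is strongly monotonic or additive. We assume that it is \emph{$P$-symmetric}: $\psi_{\sigma(i)}(\sigma v)=\psi_i(v)$ for every permutation $\sigma$ that moves only finitely many players, all in $P$. Here $(\sigma v)(X)=v(\sigma^{-1}X)$. The value $\Phi$ has all these properties.

\begin{proposition}\label{prop:sym}
We have $\psi_i(v)\geq\Phi_i(v)$ for all $v\in\V$ and $i\in H$.
\end{proposition}

\subsection{Continuity of the payoffs}

\begin{lemma}\label{lem:young}
If $v\in\V$ and $g$ is a positive game with a carrier in $P$, then $d(v+g)=d(v)$.
\end{lemma}

\begin{proof}
We can assume $g=cu_T$ with $c>0$ and $T\subseteq P$. If $\psi$ is additive, the result follows from $d(g)=0$, which holds by symmetry and efficiency.

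If $\psi$ is strongly monotonic, we use the induction of \citet{Young}. Let $e(v)=d(v+g)-d(v)$. Then $e_j(v)$ depends only on $\partial_jv$, it vanishes for $j\notin T$, and $e_T(v)=0$. Fix a carrier $N\supseteq T$ of $v$. For $\kappa$ large enough,
\[
v=\kappa\sum_{\emptyset\neq Q\subseteq N}u_Q-\sum_{Q\in\mathcal Q}c_Qu_Q,
\]
where $\mathcal Q$ is a family of non-empty subsets of $N$ and all $c_Q>0$. We prove by induction on $|\mathcal Q|$ that $e$ vanishes on the games of this form that belong to $\V$. If $j\in T$ lies outside some $Q\in\mathcal Q$, then $e_j(v)=e_j(v+c_Qu_Q)=0$ by induction. The other members of $T$ lie in every $Q\in\mathcal Q$, so exchanging two of them leaves $v$ and $g$ unchanged. Their numbers $e_j(v)$ are equal and sum to zero, hence they vanish. This last argument also covers $\mathcal Q=\emptyset$.
\end{proof}

For $i\in H$ and a set function $z$, we set
\[
\|z\|_i=\int_0^1\omega_it^{\omega_i-1}\,\E|z(X_t)|\,dt.
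\]

\begin{lemma}\label{lem:cont}
Let $K=3^{|R|}+1$, let $i\in P$ and let $v,w\in\V$. Assume that $|\partial_iw-\partial_iv-y|\leq z$, where $y$ and $z$ are set functions with carriers in $P\setminus i$. Then $|d_i(w)-d_i(v)|\leq K\|z\|_i$.
\end{lemma}

\begin{proof}
The additive case is proved in Appendix~\ref{app:cont}. Let $\psi$ be strongly monotonic and set $g=u_i\,(y+z)$. Then $\partial_i(w+g^-)\leq\partial_i(v+g^+)$, so $\psi_i(w+g^-)\leq\psi_i(v+g^+)$. By Lemma~\ref{lem:young}, this reads
\[
d_i(w)-d_i(v)\leq\Phi_i(v+g-w).
\]
As $\partial_i(v+g-w)\leq2z$, the right-hand side is at most $2\|z\|_i$ by (\ref{eq:owen}). We conclude by exchanging $v$ and $w$ and replacing $y$ by $-y$.
\end{proof}

\begin{remark}\label{rem:cont}
For a strongly monotonic rule, this proof applies to any $i\in H$ such that $d_i$ is unchanged by the addition of positive games with a carrier in $P\cup i$.
\end{remark}

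For additive rules we also need the following bound, proved in Appendix~\ref{app:var}.

\begin{lemma}\label{lem:var}
Let $\psi$ be additive, let $T$ be a coalition and let $i\in T$. For every set function $g$ with a carrier in $P\setminus T$,
\[
|\psi_i(u_T\,g)|\leq|\widehat g(0)|+\int_0^1|\widehat g\,'(t)|\,dt.
\]
\end{lemma}

\subsection{An upper bound}

\begin{lemma}\label{lem:upper}
We have $d_j(v)\leq0$ for all $v\in\V$ and $j\in P$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:marginal}, $f=\partial_jv-v(j)$ is average-increasing. Let $F$ be a carrier of $f$ with $j\notin F$, and let $\mu=\max f$. Fix $\rho\in(0,1)$. Choose disjoint sets $C,D\subseteq P\setminus F$ of size $m$ with $j\in D$. Set $A=F\cup C$ and $c_l=\lceil\rho l\rceil$ for $1\leq l\leq m$.

\medskip\noindent\underline{Construction of the game.}
Give each $k\in A\cap H$ an independent exponential lifetime with rate $\omega_k$. The other members of $A$ live forever. We define a game $\alpha_l$ with carrier $A$. Let $X\subseteq A$ and $n=|X\cap C|$. If $n<c_l$, we set $\alpha_l(X)=0$. Otherwise, let $\tau$ be the first time at which exactly $c_l$ members of $X\cap C$ are alive, and set
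\[
\alpha_l(X)=\E f\big(\{k\in X: k\text{ is alive at time }\tau\}\big).
\]
The time $\tau$ is independent of the lifetimes in $F$. It is a sum of independent exponential variables with rates $c_l+1,\dots,n$. Hence its mean is $\sum_{s=c_l+1}^n1/s\leq\ln(n/c_l)$ and its variance is at most $1/c_l$.

The game $\alpha_l$ is nonnegative and vanishes on the sets that do not meet $H$, so it satisfies (b). To check (a), we distinguish three cases.
\begin{itemize}
\item If $n<c_l$, all the terms of $L\alpha_l(X)$ are zero.
\item If $n>c_l$, conditioning on the first death in $X$ gives $L\alpha_l(X)=0$.
\item If $n=c_l$, then $\alpha_l(X)=f(X)$ and $\alpha_l(X\setminus k)\leq f(X\setminus k)$ for all $k\in X$. Hence $L\alpha_l(X)\geq Lf(X)\geq0$.
\end{itemize}
We can thus apply Lemma~\ref{lem:glue} to $h=\sum_{l=1}^m\alpha_l\,\theta_l^D$ with $B=D$. The resulting game $w\in\V$ is symmetric in the members of $D$. Dividing the second inequality of (\ref{eq:test}) by $m$, we get
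\begin{equation}\label{eq:upper1}
d_j(w)\leq\frac1m\sum_{l=1}^m\alpha_l(A)-\Phi_j(h).
\end{equation}

\medskip\noindent\underline{Comparison with $v$.}
For a coalition $X$, let $n=|X\cap C|$ and $l=|X\cap(D\setminus j)|+1$. Then $\partial_jh(X)=\alpha_l(X)$. If $n\geq c_l$, the probability that some member of $F$ dies before $\tau$ is at most $\omega_F\,\E\tau$. Therefore $|\partial_jh-f|\leq z_m$, where
\[
z_m(X)=\begin{cases}\mu\min\big(1,\ \omega_F\ln(n/c_l)\big)&\text{if }n\geq c_l,\\ \mu&\text{otherwise.}\end{cases}
\]
We apply Lemma~\ref{lem:cont} with $y=M\partial_jq_D-v(j)$ and $z=z_m$. Together with (\ref{eq:owen}) and (\ref{eq:upper1}), it gives
\begin{equation}\label{eq:upper2}
d_j(v)\leq\frac1m\sum_{l=1}^m\alpha_l(A)-\int_0^1\widehat f(t)\,dt+(K+1)\|z_m\|_j.
\end{equation}

\medskip\noindent\underline{Passage to the limit.}
Fix $t\in(0,1)$ and let $m\to\infty$. For $X=X_t$, the ratio $n/c_l$ tends in probability to $1/\rho>1$ by the law of large numbers. By bounded convergence, $\limsup\|z_m\|_j\leq\mu\,\omega_F\ln(1/\rho)$.

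For $X=A$ we have $\alpha_l(A)=\E\widehat f(e^{-\tau})$. If $l=\lceil tm\rceil$, the mean of $\tau$ tends to $\ln(1/(\rho t))$ and its variance tends to $0$. Hence $\alpha_{\lceil tm\rceil}(A)\to\widehat f(\rho t)$. The first term of (\ref{eq:upper2}) equals $\int_0^1\alpha_{\lceil tm\rceil}(A)\,dt$, so we obtain
\[
d_j(v)\leq\int_0^1\big(\widehat f(\rho t)-\widehat f(t)\big)\,dt+(K+1)\,\mu\,\omega_F\ln(1/\rho).
\]
Letting $\rho\to1$ ends the proof.
\end{proof}

\subsection{A lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:sym}]
Let $i\in H$ and $v\in\V$, and write $\gamma=\omega_i$. The game $f=\partial_iv-v(i)$ is average-increasing. Let $F$ be a carrier of $f$ with $i\notin F$. Fix $\delta>0$ and choose disjoint sets $C,D\subseteq P\setminus(F\cup i)$ of size $m$.

\medskip\noindent\underline{Construction of the game.}
We set $A=C\cup i$, $B=F\cup D$, and
\[
a(X)=\Big(\delta+\frac{|X\cap C|}m\Big)^{-\gamma},\qquad
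b(X)=\Big(\delta+\frac{|X\cap D|}m\Big)^{\gamma},\qquad
\alpha=u_i\,a,\qquad\beta=f\,b.
\]
The game $\beta$ is average-increasing because $b$ is nonnegative and nondecreasing. The game $\alpha$ is nonnegative and vanishes on the sets without $i$. So it satisfies (b), and $L\alpha(X)=0$ if $i\notin X$. If $i\in X$ and $s=|X\cap C|/m$, Taylor's formula gives
\[
L\alpha(X)=\gamma(\delta+s)^{-\gamma}-\gamma s(\delta+s)^{-\gamma-1}+O(1/m)=\gamma\delta(\delta+s)^{-\gamma-1}+O(1/m),
\]
uniformly in $s\in[0,1]$. Hence $\alpha$ is average-increasing for large $m$. Lemma~\ref{lem:glue} applied to $h=\alpha\beta$ provides a game $w\in\V$. By Lemma~\ref{lem:upper} for the members of $C$, and by (\ref{eq:test}),
\begin{equation}\label{eq:lower}
d_i(w)\geq d_A(w)\geq-\Phi_A(h).
\end{equation}

\medskip\noindent\underline{The constraint is almost tight.}
By (\ref{eq:owen}) and independence,
\[
\Phi_A(h)=\int_0^1\big(t^\gamma\,\widehat a(t)\big)'\;\widehat b(t)\,\widehat f(t)\,dt.
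\]
The functions $\widehat a$ and $\widehat b$ are the Bernstein polynomials of degree $m$ of $(\delta+t)^{-\gamma}$ and $(\delta+t)^\gamma$. They converge to these smooth functions uniformly on $[0,1]$, together with their derivatives. Therefore
\begin{equation}\label{eq:slack}
\lim_{m\to\infty}\Phi_A(h)=\int_0^1\gamma t^{\gamma-1}\,\frac{\delta}{\delta+t}\,\widehat f(t)\,dt,
\end{equation}
and this integral tends to $0$ with $\delta$ by dominated convergence.

\medskip\noindent\underline{Comparison with $v$.}
By (\ref{eq:lower}) and (\ref{eq:slack}), it remains to prove that $d_i(w)\to d_i(v)$ when $m\to\infty$ and $\delta$ is fixed. With $y=M\partial_iq_A-v(i)$, which has carrier $C$, we have
\begin{equation}\label{eq:diff}
\partial_iw-\partial_iv-y=f\,(ab-1).
\end{equation}
Let $z=(\max f)\,|ab-1|$. It has carrier $C\cup D$, and $\|z\|_i\to0$ by the law of large numbers and bounded convergence. We treat three cases in turn.
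\begin{itemize}
\item Let $i\in P$. The convergence follows from Lemma~\ref{lem:cont}, so $d_i(v)\geq0$. With Lemma~\ref{lem:upper}, this proves
\begin{equation}\label{eq:pool}
d_j=0\ \text{ on }\V,\quad\text{for every }j\in P.
\end{equation}

\item Let $i\in R$ and let $\psi$ be strongly monotonic. Adding a positive game with a carrier in $P\cup i$ does not change $d_j$ for $j\in P$, by (\ref{eq:pool}). It does not change $d_j$ for $j\in R\setminus i$, since both rules are marginalist. By efficiency it does not change $d_i$. The convergence follows from Remark~\ref{rem:cont}.

\item Let $i\in R$ and let $\psi$ be additive. By linearity, (\ref{eq:pool}) holds on all games, so $d_i(u_i\,y)=0$ by efficiency. By (\ref{eq:diff}), player $i$ is null in $w-v-u_i\,y-u_i\,f\,(ab-1)$. Hence
\[
d_i(w)-d_i(v)=\sum_{\emptyset\neq Q\subseteq F}\lambda_Q(f)\,d_i\big(u_{Q\cup i}\,(ab-1)\big).
\]
For $g=ab-1$, the function $\widehat g=\widehat a\,\widehat b-1$ tends to $0$ uniformly, together with its derivative. Lemma~\ref{lem:var}, applied to $\psi$ and to $\Phi$, shows that every term of the sum tends to $0$.\qedhere
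\end{itemize}
\end{proof}

\section{Core selections: The general case}
\label{sec:general}

\subsection{Finite populations}

We first remove the symmetry assumption by averaging over permutations of null players.

\begin{proof}[Proof of Theorem~\ref{th:finite}]
By splitting the sequence, we can assume that all the $\psi^n$ are strongly monotonic or that all are additive.

\medskip\noindent\underline{Players with the highest priority in a carrier.}
Let $v\in\V$ have carrier $R$ and let $i\in\overline R$. We claim that
\begin{equation}\label{eq:liminf}
\liminf_{n\to\infty}\psi_i^n(v)\geq\Phi_i(v).
\end{equation}
Otherwise, after passing to a subsequence, there is $\eta>0$ with $\psi_i^n(v)\leq\Phi_i(v)-\eta$ for all $n$.

By richness, there is a sequence of distinct players with priority $p(i)$ whose weights converge to a positive number. Multiplying all weights by a constant changes neither $\V$ nor $\Phi$, so we assume that this number is $1$. For each $m\geq2$, choose $m$ of these players outside $R$ with weights within $m^{-4}$ of $1$. Choose $n(m)$ such that $N_{n(m)}$ contains them and $R$.

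Consider an auxiliary population $R\cup P$, where $P$ is a sequence of new players with weight $1$ and priority $p(i)$. Let $\V^*$ be its class of weighted average-convex games. For each $m$, we identify the set $P_m$ of the first $m$ members of $P$ with the $m$ chosen players. Let $r_m=m^{-3}q_{R\cup P_m}$, and notice that $\max r_m\to0$.

Fix $w\in\V^*$, and take $m$ large enough for $R\cup P_m$ to be a carrier of $w$. Let $\sigma$ be a permutation of $P_m$, and let $\emptyset\neq S\subsetneq T\subseteq R\cup P_m$. Replacing the auxiliary weights by the true ones changes $I_{\sigma w}(S,T)$ by $O(m^{-4})$. The constant depends only on $w$, because null players do not contribute. On the other hand, $I_{r_m}(S,T)\geq m^{-3}\min(1/2,\min_{k\in R}\omega_k)$. Hence for large $m$ all the games $\sigma w+r_m$ belong to $\V(N_{n(m)})$, and we can define
\[
x_k^m(w)=\frac1{m!}\sum_\sigma\psi^{n(m)}_{\sigma(k)}(\sigma w+r_m),\qquad k\in R\cup P_m.
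\]
This vector is in the core of $w+r_m$. Thus each coordinate is bounded in $m$. Moreover, for large $m$, we have $x^m_S(w)\geq w(S)$ for any given coalition $S$, and $x^m_N(w)\leq w(N)+\max r_m$ for any given carrier $N$ of $w$.

Let $\psi^*_k(w)$ be the limit of $x_k^m(w)$ along a free ultrafilter on the integers, the same for all $k$ and $w$. Then $\psi^*$ is a $P$-symmetric core selection on $\V^*$. If the $\psi^n$ are strongly monotonic, so is $\psi^*$. If they are additive, then
\[
x^m(w+w')+x^m(0)=x^m(w)+x^m(w')
\]
and $x^m(0)\to0$, so $\psi^*$ is additive.

In both cases, adding $r_m$ to $v$ lowers no payoff under $\psi^{n(m)}$, and it raises the total payoff by $\max r_m$. As every $\sigma$ fixes $v$ and $i$, we get
\[
x_i^m(v)=\psi_i^{n(m)}(v+r_m)\leq\Phi_i(v)-\eta+\max r_m.
\]
Hence $\psi_i^*(v)\leq\Phi_i(v)-\eta$. This contradicts Proposition~\ref{prop:sym} and proves (\ref{eq:liminf}).

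\medskip\noindent\underline{The other players.}
If the rules are additive, (\ref{eq:liminf}) holds for $v=u_T$ and every $i\in\overline T$. It also holds for $i\notin\overline T$, since then $\psi_i^n(u_T)\geq0=\Phi_i(u_T)$. By efficiency $\psi^n(u_T)\to\Phi(u_T)$, and we conclude by Remark~\ref{rem:linear}.

If the rules are strongly monotonic, let $v\in\V$, let $i$ be any player and set $v'(X)=v(X\setminus Z_i)$. Let $X$ be a coalition without $i$ that meets $Z_i$. The inequality $I_v(X,X\cup i)\geq0$ says that $\partial_iv(X)$ is at least a weighted average of the numbers $\partial_iv(X\setminus j)$ for $j\in\overline X\subseteq Z_i$. By induction on $|X\cap Z_i|$, we obtain $\partial_iv\geq\partial_iv'$. Hence $\psi_i^n(v)\geq\psi_i^n(v')$. Now (\ref{eq:liminf}) applies to $v'$, and $\Phi_i(v')=\Phi_i(v)$. So (\ref{eq:liminf}) holds for $v$ and for every player, and we conclude by efficiency.
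\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
By Remark~\ref{rem:linear}, it is enough to consider unanimity games. Let $|T|\geq3$ and let $j,k\in T$ be distinct. The game $2u_j-u_{\{j,k\}}$ is average-increasing. We multiply it by $u_{T\setminus\{j,k\}}$ and apply (\ref{eq:lineartest}) with $A=\{j,k\}$. This gives
\[
\psi_j(u_T)+\psi_k(u_T)\leq2\psi_j(u_{T\setminus k}).
\]
Summing over $j\in T\setminus k$, we get $\psi_k(u_T)\leq1/(|T|-2)$. By efficiency,
\[
\sum_{k\in T}\Big|\psi_k(u_T)-\frac1{|T|}\Big|\leq\frac4{|T|-2}.
\]
If the corollary were false, the left-hand side would stay away from $0$ along a sequence of rules and coalitions with $n\to\infty$. These coalitions would then have bounded size. After passing to a subsequence and renaming the players, they would all be equal and the populations would be nested. This contradicts Theorem~\ref{th:finite}.
\end{proof}

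\subsection{Arbitrary domains}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\textbf{3 $\Rightarrow$ 1 and 3 $\Rightarrow$ 2.} The value $\Phi$ is strongly monotonic and additive, and Proposition~\ref{prop:SV} applies.

\textbf{2 $\Rightarrow$ 3.} Theorem~\ref{th:finite}, applied to the restrictions of $\psi$, gives $\psi=\Phi$ on $\V$. For $v\in\D$, we then have $\psi(v)=\psi(v^+)-\psi(v^-)=\Phi(v)$.

\textbf{1 $\Rightarrow$ 3.} Again $\psi=\Phi$ on $\V$. Let $v\in\D$ have carrier $N$ and let $i\in N$. By efficiency, it is enough to prove $d_i(v)\leq0$.

Let $C$ be a non-empty coalition of players outside $N$ with priority $p(i)$. For $M>0$, let $w=v+M\sum_{j\in C}u_{\{i,j\}}\in\D$. A player $j\in C$ has the same marginal contributions in $w$ as in $Mu_{\{i,j\}}\in\V$, so $d_j(w)=0=d_j(v)$. A player $j\notin C\cup i$ has the same marginal contributions in $w$ as in $v$. By efficiency, $d_i(w)=d_i(v)$.

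We now bound $\partial_iw$ from above by using a game of $\V$. Let $\mu=\max\partial_iv$ and $\kappa=\mu-\min\partial_iv$. Define
\[
f(X)=\begin{cases}0&\text{if }X\cap C=\emptyset,\\ \partial_iv(X\setminus Z_i)-\mu+M|X\cap C|&\text{otherwise.}\end{cases}
\]
This game has carrier $B=C\cup\big(N\setminus(Z_i\cup i)\big)$. It is nonnegative if $M\geq\kappa$. If $X$ meets $C$, then $\partial_jf(X)\geq M-\kappa$ for $j\in X\cap C$ and $\partial_jf(X)\geq-\kappa$ for $j\in X\cap N$. So for large $M$, the game $f$ is average-increasing in the population $U\setminus Z_i$. By Lemma~\ref{lem:glue} with $A=\{i\}$, we have $u_if+M'q_B\in\V$ for some $M'$. Adding a convex game, we get
\[
w'=u_if+M'q_B+\mu u_i+\kappa\sum_{k\in N\cap Z_i}u_{\{i,k\}}\in\V.
\]
By construction $\partial_iw'\geq\partial_iw$, hence $\psi_i(w)\leq\psi_i(w')=\Phi_i(w')$. On a coalition $X$ disjoint from $Z_i$, the difference $\partial_iw'-\partial_iw$ is zero if $X$ meets $C$, and at most $\kappa$ otherwise. By (\ref{eq:owen}),
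\[
d_i(v)=d_i(w)\leq\Phi_i(w'-w)\leq\kappa\int_0^1\omega_it^{\omega_i-1}\prod_{j\in C}(1-t^{\omega_j})\,dt.
\]
By richness, we can let $|C|\to\infty$ while keeping the weights in $C$ bounded. The integral then tends to $0$.
\end{proof}

\subsection{Counter-examples}

In Theorem~\ref{th:main}, stability on convex games would not be enough, as the marginal vector of any fixed order shows. We now examine two other assumptions.

Let there be a single priority, let $v\in\V$ and let $S$ be a coalition. Define
\[
J(X)=\sum_{j\in X\cap S}\omega_j\big(\partial_jv(X)-\partial_jv(X\cap S)\big)=\sum_{Q\not\subseteq S}\omega_{Q\cap S}\,\lambda_Q(v)\,u_Q(X).
\]
The first expression shows that $J\geq0$. The second gives
\begin{equation}\label{eq:excess}
\Phi_S(v)-v(S)=\int_0^1\widehat J(t)\,\frac{dt}t.
\end{equation}
Both examples modify $\Phi$ by a nonnegative transfer from player $2$ to player $1$. So we only need to check the core constraints with $2\in S$ and $1\notin S$.

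\begin{example}[Richness cannot be dropped]
Let $U=\{1,\dots,n\}$ with $n\geq2$ and any weights, or let $U=\{1,2,\dots\}$ with $\omega_j=j$. Let the players arrive independently, player $j$ arriving before time $t$ with probability $t^{\omega_j}$. The expected marginal vector is $\Phi$. The event that $1$ arrives first and $2$ second has probability
\[
\varepsilon=\int_0^1\omega_2t^{\omega_1+\omega_2-1}\prod_{j\geq3}(1-t^{\omega_j})\,dt>0.
\]
Exchange $1$ and $2$ on this event. The new expected marginal vector is an additive and strongly monotonic rule. It differs from $\Phi$ by the transfer $\varepsilon\lambda_{\{1,2\}}(v)$. As $J(\{1,2\})=\omega_2\lambda_{\{1,2\}}(v)$, this transfer is nonnegative, and it equals the contribution of the event $X_t=\{1,2\}$ to (\ref{eq:excess}). Hence the rule is a core selection on $\V$.
\end{example}

\begin{example}[Marginalism is not enough]
Young's axiomatization remains true if strong monotonicity is weakened to marginalism. Theorem~\ref{th:main} does not. Consider the classical case with $U$ infinite. Modify $\Phi$ by a transfer of $1/8$ in the games where $\partial_1\partial_2v$ is identically $1$. This condition can be read from $\partial_1v$ alone and from $\partial_2v$ alone, so the rule is marginalist. It implies that $\partial_1\partial_2J$ is identically $1$. As $J\geq0$, we get $J(X)+J(X\cup\{1,2\})\geq1$ for every $X$ disjoint from $\{1,2\}$. Therefore $\widehat J(t)\geq t^2$ for $t\leq1/2$, and (\ref{eq:excess}) is at least $1/8$. Hence the rule is a core selection on $\V$.
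\end{example}

\appendix

\section{Proof of Lemma~\ref{lem:cont} for additive rules}
\label{app:cont}

We use the linear extension of Remark~\ref{rem:linear}. Let $g=w-v-u_i\,y$. Since $d$ vanishes on games with a carrier in $P$, we have $d_i(w)-d_i(v)=d_i(g)$. Moreover $|\partial_ig|\leq z$, so $|\Phi_i(g)|\leq\|z\|_i$. It remains to prove $|\psi_i(g)|\leq3^{|R|}\|z\|_i$.

Choose a coalition $P_0\subseteq P$ containing $i$ such that $R\cup P_0$ is a carrier of $g$ and $z$. Let $m=|P_0|$ and $\nu_l=1/\big(m\binom{m-1}l\big)$. Then
\[
\|z\|_i=\sum_{Y\subseteq P_0\setminus i}\nu_{|Y|}\,z(Y).
\]
On games $h$ with carrier $R\cup P_0$, the linear form $\psi_i$ vanishes when $\partial_ih=0$. It is therefore a linear form in the marginal contributions of $i$, with uniquely determined coefficients. By symmetry, we can write it as
\[
\psi_i(h)=\sum_{Q\subseteq R}\ \sum_{Y\subseteq P_0\setminus i}\pi(Q,|Y|)\,\nu_{|Y|}\,\partial_ih(Q\cup Y).
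\]
Take $h=u_Q\,\theta^{P_0}_{l+1}$ with $Q\subseteq R$ and $0\leq l\leq m-1$. We get
\[
\sum_{Q\subseteq Q'\subseteq R}\pi(Q',l)=m\,\psi_i(h)=\psi_{P_0}(h)\in[0,1].
\]
The last assertion follows from (\ref{eq:lineartest}) if $Q\neq\emptyset$, and from efficiency if $Q=\emptyset$. M\"obius inversion gives $|\pi(Q,l)|\leq2^{|R\setminus Q|}$. Hence $\sum_{Q\subseteq R}|\pi(Q,l)|\leq3^{|R|}$ for every $l$. As $|\partial_ig(Q\cup Y)|\leq z(Y)$, the result follows. \qed

\section{Proof of Lemma~\ref{lem:var}}
\label{app:var}

Write $g=\sum_Yc_Yu_Y$ as a finite sum over coalitions $Y\subseteq P\setminus T$, the empty one included. Then $\widehat g(t)=\sum_Yc_Yt^{|Y|}$. Let $P_0\subseteq P\setminus T$ be a carrier of $g$ of size $n$. By symmetry and linearity, $\psi_i(u_T\,g)$ does not change if we average $g$ over the permutations of $P_0$. This average is
\[
g_0+\sum_{l=1}^n(g_l-g_{l-1})\,\theta_l^{P_0},
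\qquad\text{where}\quad
g_l=\sum_Yc_Y\binom l{|Y|}\Big/\binom n{|Y|}.
\]
We have $\psi_i(u_T)\in[0,1]$. We also have $\psi_i(u_T\,\theta_l^{P_0})\in[0,1]$, by (\ref{eq:lineartest}) with $A=\{i\}$ and the nondecreasing games $u_i$ and $u_{T\setminus i}\,\theta_l^{P_0}$. Hence
\[
|\psi_i(u_T\,g)|\leq|g_0|+\sum_{l=1}^n|g_l-g_{l-1}|.
\]
Here $g_0=\widehat g(0)$. For fixed $s\geq1$, we have, uniformly in $l$,
\[
n\,\frac{\binom ls-\binom{l-1}s}{\binom ns}=s\,\frac{\binom{l-1}{s-1}}{\binom{n-1}{s-1}}=s\Big(\frac ln\Big)^{s-1}+O(1/n).
\]
Thus $n(g_l-g_{l-1})=\widehat g\,'(l/n)+O(1/n)$. As $P$ is infinite, we can let $n\to\infty$, and the sum converges to $\int_0^1|\widehat g\,'(t)|\,dt$. \qed

\end{document}
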